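\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\begin{document}

\title{Expressivity of Quantum Neural Networks by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this work, we give an elementary proof of the expressivity theorem of Wu, Yao, Zhang and Zhai: a deep quantum neural network with one readout qubit can express every normalized observable if and only if its inputs span at most half of the dimensions on which the circuit acts. Written in terms of output amplitudes, the learning problem asks for two nonnegative quadratic forms to be sums of a prescribed number of squares. With at least as many squares as variables, one solves it by completing the square. With fewer, the squares have a common zero, which excludes even an approximate solution for a general target. The proof uses no eigenvalue of the target, no square root of an operator and no dilation theorem. We recover the results on ancillary qubits and replicas, and find that the second R\'enyi entropy of three or more qubits needs two replicas but no ancillary qubit.
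\end{abstract}

\maketitle

A classical neural network of sufficient size approximates any continuous function on a compact set \cite{Cybenko}. For a quantum neural network (QNN), depth alone is not enough, even when the target is a physical observable. Wu, Yao, Zhang and Zhai \cite{WYZZ} identified the missing condition: the inputs should span at most half of the Hilbert space dimension of the circuit. They proved that this condition is sufficient, and proved the failure of expressivity when the inputs fill the whole space.

Their proof diagonalizes the target $\hat O$ and uses $\sqrt{I-\hat O^2}$ to enlarge it to an operator with eigenvalues $\pm1$, which is the Halmos dilation \cite{Halmos}. The circuit is then obtained by matching this spectrum with that of the readout. The simplest earlier route that we know is the textbook proof of Naimark's theorem \cite{Naimark,Watrous}, which builds the circuit from the operators $\sqrt{(I\pm\hat O)/2}$. Both rest on the spectral theorem. So do the later expressivity results for randomized circuits \cite{Random} and for quantum channels \cite{Bashir}.

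Here we show that both directions of the theorem follow from one equation for the output amplitudes, Eq.~(\ref{squares}) below, by comparing the number of squares with the number of variables. The tools are classical. Realizing prescribed probabilities by an isometry is Naimark's idea, and it is well known that any factorization of the measurement operators serves this purpose. Completing the square is Lagrange's method, known for matrices as the Cholesky factorization, and it has recently been used in place of diagonalization for dilations of quantum channels \cite{Dahya}. Our contribution is the short, self-contained proof of the expressivity theorem that these tools allow.

\textbf{Results.} Let the circuit act on a space $\mathcal H$ of qubits with $\text{Dim}(\mathcal H)=2D$, and let the inputs range over a subspace $\mathcal H_0$ with $\text{Dim}(\mathcal H_0)=d$. In any orthonormal basis of $\mathcal H_0$ we write $|\psi\rangle=\sum_{m=1}^d c_m|m\rangle$. The label is $y=\langle\psi|\hat O|\psi\rangle$, where the observable $\hat O$ is a Hermitian operator on $\mathcal H_0$. As in Ref.~\cite{WYZZ}, observables are always scaled so that $|y|\leq\langle\psi|\psi\rangle$. The QNN applies a unitary $\hat{\mathcal U}$ and outputs $\tilde y=\langle\psi|\hat{\mathcal U}^\dag\hat M\hat{\mathcal U}|\psi\rangle$, where $\hat M$ is $\hat\sigma_x$ on the readout qubit,
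\begin{equation}
\hat M=\sum_{j=1}^{D}\big(|{+},j\rangle\langle{+},j|-|{-},j\rangle\langle{-},j|\big).
\end{equation}
Here $j$ labels a basis of the other qubits. The depth is unrestricted, so $\hat{\mathcal U}$ can be any unitary on $\mathcal H$ \cite{Barenco}. We say that the circuit expresses $\hat O$ if $\tilde y=y$ on all of $\mathcal H_0$. Both sides are quadratic, so we need not normalize $|\psi\rangle$.

We take as unknowns the output amplitudes $a^\pm_j=\langle\pm,j|\hat{\mathcal U}|\psi\rangle$. They are linear functions of $c_1,\dots,c_d$, and they obey
\begin{subequations}
\begin{align}
\sum_j|a^+_j|^2+\sum_j|a^-_j|^2&=\langle\psi|\psi\rangle,\label{norm}\\
\sum_j|a^+_j|^2-\sum_j|a^-_j|^2&=\tilde y.\label{output}
\end{align}
\end{subequations}
Conversely, any $2D$ linear functions obeying Eq.~(\ref{norm}) come from a circuit. Indeed, they define a linear map from $\mathcal H_0$ to $\mathcal H$ that preserves norms, and hence inner products. Completing $\{|m\rangle\}$ and its image to orthonormal bases of $\mathcal H$ extends this map to a unitary. Now set $\tilde y=y$, and add and subtract the two equations. We find that $\hat O$ can be expressed if and only if there are linear functions with
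\begin{equation}
\sum_{j=1}^{D}|a^\pm_j|^2=\frac12\langle\psi|(I\pm\hat O)|\psi\rangle.\label{squares}
\end{equation}
The two signs are independent problems, and no unitarity condition is left to check.

The obstruction is now visible. Suppose that $d>D$, as happens when the inputs fill $\mathcal H$. For any circuit, the $D$ linear equations $a^-_j=0$ in $d$ unknowns have a nonzero solution, which we normalize. On this input, Eqs.~(\ref{norm}) and (\ref{output}) give $\tilde y=1$. Thus every circuit outputs $1$ somewhere, whatever the target may be.

\textit{Ancillary Qubit.} Attaching one qubit in a fixed state to an $n$-qubit input gives $d=D=2^n$, so Eq.~(\ref{squares}) has as many squares as variables. Its right-hand side is nonnegative because $|y|\leq\langle\psi|\psi\rangle$. It can therefore be solved by the following fact: \emph{a nonnegative Hermitian form $p=\sum_{mm'}E_{mm'}c_m^*c_{m'}$ in $d$ variables is a sum of at most $d$ squared moduli of linear functions.}

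To prove this fact, we remove one variable at a time. If $E_{11}>0$, we complete the square,
\begin{equation}
p=\left|\frac{E_{11}c_1+\dots+E_{1d}c_d}{\sqrt{E_{11}}}\right|^2+p'(c_2,\dots,c_d).\label{complete}
\end{equation}
The square contains every term of $p$ that involves $c_1$. The remaining Hermitian form $p'$ is nonnegative, since $c_1$ can always be chosen to make the square vanish. If $E_{11}=0$, then $p$ is affine in the real and imaginary parts of $c_1$ and bounded below, so it is already independent of $c_1$. In either case one variable costs at most one square, and after $d$ steps nothing remains.

\textit{Lesson.} The ancillary qubit entered only through the values of $d$ and $D$. We thus arrive at the general theorem, in both directions.

\emph{Let $\mathcal H=\mathcal H_0\oplus\mathcal H_1$. If $\mathrm{Dim}(\mathcal H_1)\geq\mathrm{Dim}(\mathcal H_0)$, every observable on $\mathcal H_0$ is expressed exactly by some circuit. Otherwise, for every circuit and every observable $\hat O$, some normalized input has error $|\tilde y-y|\geq1-\|\hat O\|$, so no observable with $\|\hat O\|<1$ can be approximated to arbitrary accuracy.}

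In the first case $d\leq D$. Completing the square solves Eq.~(\ref{squares}) for each sign, with the unused amplitudes set to zero. In the second case $d>D$, and the input found above has $\tilde y=1$ while $y\leq\|\hat O\|$. This completes the proof.

The formulation in Ref.~\cite{WYZZ} also asks for an operator on $\mathcal H$ that has the expectation values of $\hat O$ on $\mathcal H_0$ and whose eigenvalues are $+1$ and $-1$ in equal numbers. The operator $\hat{\mathcal U}^\dag\hat M\hat{\mathcal U}$ has both properties by construction. Note that the boundary case $d=D$ is allowed, as in the body of that work.

The same proof decides each individual target. The linear functions produced by Eq.~(\ref{complete}) begin with different variables, so they are independent, and their number equals the rank of $E$. On the other hand, a sum of $D$ squares has rank at most $D$. Hence an observable can be expressed if and only if
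\begin{equation}
\text{rank}(I+\hat O)\leq D\quad\text{and}\quad\text{rank}(I-\hat O)\leq D,\label{rank}
\end{equation}
with the ranks taken on $\mathcal H_0$. As a statement about matrices, this is a special case of the imbedding theorem of Fan and Pall \cite{FanPall}, which we have not used. Allowing arbitrarily small errors admits no further targets. The unitary group is compact, so a sequence of circuits whose errors tend to zero on a set of inputs has a limit point that is exact on that set.

\textit{Comparison.} Relative to Ref.~\cite{WYZZ}, we have dropped the diagonalization of $\hat O$, the partner basis in $\mathcal H_1$, the enlarged operator and the computation of its spectrum, and the separate treatment of the leftover dimensions. Relative to the textbook proof of Naimark's theorem \cite{Watrous}, we keep the completion of a basis, and Eq.~(\ref{complete}) replaces the operator square roots together with the spectral theorem behind them. If those are granted for free, that proof of sufficiency is no longer than ours, so the gain over it lies in what must be proved beforehand. Naimark's theorem also has an abstract proof, which puts a semidefinite inner product on $\mathcal H_0\oplus\mathcal H_0$. That proof avoids eigenvalues too, but one must form a quotient space, count its dimensions and embed it in the two readout sectors.

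An example shows that the spectral step has been removed and is not concealed in Eq.~(\ref{complete}). Take three input qubits and one ancillary qubit, so that $d=D=8$, and let the target be the hopping energy $y=\text{Re}\sum_{m=1}^{7}c_m^*c_{m+1}$. Completing the square gives
\begin{equation}
a^\pm_j=\frac{(j+1)c_j\pm j\,c_{j+1}}{2\sqrt{j(j+1)}},\qquad c_9\equiv0,
\end{equation}
and Eq.~(\ref{squares}) can be checked by expanding. Here, as for every target, the entries of $\hat{\mathcal U}$ are obtained by finitely many arithmetic operations and square roots of positive numbers, if the bases are completed by the Gram--Schmidt procedure. In contrast, this $\hat O$ has eigenvalues $\cos(r\pi/9)$ with $r=1,\dots,8$, and
\begin{align}
\text{Tr}\sqrt{I-\hat O^2}&=\sum_{r=1}^8\sin\frac{r\pi}{9}=\cot\frac{\pi}{18},\\
\text{Tr}\sqrt{\frac{I+\hat O}{2}}&=\sum_{r=1}^8\cos\frac{r\pi}{18}=\frac12\Big(\cot\frac{\pi}{36}-1\Big).
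\end{align}
The angle $\pi/9$ cannot be constructed with ruler and compass \cite{Wantzel}. Therefore the same operations can produce neither the spectrum of $\hat O$ nor the operator square roots used in Refs.~\cite{WYZZ,Watrous}.

\textit{Replica.} We now feed the circuit $k$ copies $|\psi\rangle^{\otimes k}$ of an $n$-qubit state, and write $q=2^n$. Following Ref.~\cite{WYZZ}, this turns nonlinear targets into observables. For a unitary $\hat W$, the Loschmidt echo $|\langle\psi|\hat W|\psi\rangle|^2$ is the expectation value of $\hat W\otimes\hat W^\dag$. The label for the $k$th R\'enyi entropy, $\text{Tr}\rho_{\mathcal A}^k$, is the expectation value of the cyclic shift of the $k$ copies of the subsystem $\mathcal A$. Both labels are real, so in each case we take $\hat O$ to be the Hermitian part of the unitary, projected to the symmetric subspace $\mathcal H_0$.

Although the inputs are now product states, agreement on all of them forces agreement on $\mathcal H_0$. To see this, expand $\tilde y-y$ as a polynomial in the components of $|\psi\rangle$ and their conjugates. Up to nonzero factors, its coefficients are the matrix elements of $\hat{\mathcal U}^\dag\hat M\hat{\mathcal U}-\hat O$ in the occupation number basis of $\mathcal H_0$, and they vanish when the polynomial does. The criteria above therefore apply, and by compactness they also govern approximation. Without an ancillary qubit,
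\begin{equation}
\frac{d}{2D}=\frac1{q^k}\binom{q+k-1}{k}=\prod_{j=1}^k\frac{q+j-1}{jq}.
\end{equation}
This ratio is $1$ for $k=1$, and $(1+1/q)/2>1/2$ for $k=2$. For $k=3$ it is $(1+1/q)(1+2/q)/6\leq1/2$, and every further factor is at most one. Thus, to express all observables, an ancillary qubit is necessary and sufficient for $k\leq2$, and it is unnecessary for $k\geq3$.

For $k=2$, Eq.~(\ref{rank}) also settles the two physical targets. If $\hat W$ has eigenvalues $e^{i\phi_r}$, the echo observable has eigenvalues $\cos(\phi_r-\phi_s)$, $r\leq s$, on $\mathcal H_0$. When no two eigenvalues of $\hat W$ are opposite, $I+\hat O$ has rank $d>D$, and the ancillary qubit is needed.

For the second R\'enyi entropy, let $\mathcal A$ and its complement $\mathcal B$ have dimensions $u,v\geq2$, so that $D=u^2v^2/2$. The space $\mathcal H_0$ splits into states symmetric in the copies of both $\mathcal A$ and $\mathcal B$, and states antisymmetric in both. The swap $\hat O$ equals $+1$ on the first part and $-1$ on the second, which gives
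\begin{equation}
\text{rank}(I\pm\hat O)=\frac{u(u\pm1)}{2}\cdot\frac{v(v\pm1)}{2}.
\end{equation}
Equation~(\ref{rank}) then reduces to $(u-1)(v-1)\geq2$. This fails for $u=v=2$, the case simulated in Ref.~\cite{WYZZ}, where the rank is $9$ and $D=8$. It holds for every bipartition of three or more qubits, and there two replicas suffice without an ancillary qubit.

\textbf{Conclusion and Outlook.} The factor of one half in the expressivity theorem compares two numbers. Each readout outcome has $D$ amplitudes, and the probability that it must reproduce is a nonnegative form in $d$ variables. Completing the square succeeds when $d\leq D$, and the amplitudes have a common zero when $d>D$.

Like Ref.~\cite{WYZZ}, we have not limited the depth of the circuit or asked whether training finds it. In the hopping example, each amplitude involves only two neighboring components of the input. It would be interesting to know when such sparsity can be turned into a shallow circuit.

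\end{document}
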